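# Injective Embeddings by Compactly Supported Kernels Characterize Symmetric Spaces of Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive definite kernel is called characteristic if its mean embedding of probability measures is injective. On $\mathbb{R}^d$, Sriperumbudur *et al.* obtained a rule that needs no computation: every nonzero translation-invariant kernel with compact support is characteristic. They proposed extending their analysis to kernels defined by other groups.

We determine all connected homogeneous spaces $G/K$, with $G$ locally compact and $K$ compact, on which this rule is valid. It holds if and only if the space is a simply connected symmetric space of nonpositive curvature and the orbits of $G$ on pairs of points are preserved by the transvections. In particular, $\mathbb{R}^d$ is the only connected group on which it holds. Every other space carries non-characteristic kernels with arbitrarily small support. The same proof shows that a connected homogeneous Riemannian manifold is simply connected, symmetric and nonpositively curved if and only if no invariant differential operator of positive order has a square integrable eigenfunction.

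## 1 Introduction

A bounded kernel $k$ on a space $X$ sends a probability measure $P$ to the function $\Pi[P]=\int k(\cdot,x)\,dP(x)$ in its reproducing kernel Hilbert space. Tests of homogeneity and independence built on $\Pi$ rely on its injectivity. One therefore wants conditions for injectivity that can be read off from the kernel.

Sriperumbudur *et al.* [14] showed that a convolution kernel on $\mathbb{R}^d$ gives an injective embedding exactly when its spectrum has full support. They deduced that compact support of a nonzero kernel is enough [14, Corollary 17]. This rule is attractive because the spectrum need not be computed and the Gram matrices are sparse. Their paper closes with the problem of passing to other groups.

Invariant kernels are now used on rotations, covariance matrices, hyperbolic spaces and other homogeneous spaces [1]. Injectivity has been studied on abelian and compact groups [3, 16] and on symmetric spaces [12, 15]. For symmetric spaces of noncompact type, the compact support rule is in essence due to Sitaram [13], who showed that the translates of one bounded set of positive volume determine every probability measure.

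Harmonic analysis also supplies isolated examples in the opposite direction. The Kohn Laplacian on the Heisenberg group has integrable null functions (see [2]), and square integrable functions on the affine group can have linearly dependent translates [9]. On the other hand, a large class of solvable groups, including these two, has no zero divisors when both factors have compact support [4]. To our knowledge, the spaces on which the rule holds had not been determined, even among connected Lie groups.

We determine them among all connected homogeneous spaces with compact stabilizer. No commutativity, unimodularity or curvature assumption is made. The main result, Theorem 7, says that the compact support rule forces the space to be symmetric and nonpositively curved. Its sufficiency part is a standard Fourier argument, and the contribution is the necessity part. On every other homogeneous manifold we construct an invariant differential equation with an integrable solution, and we turn the equation into a kernel that cannot detect that solution.

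The questions are stated in §3, and the link with differential equations is made in §4. In §5 we give four constructions and prove that they cover all cases. Disconnected spaces are discussed in §6, and §7 concludes. Appendix A lists the classical results that we use, and Appendix B contains a technical lemma.

## 2 Notation

$G$ is a second countable locally compact group with identity component $G_0$, and $K$ is a compact subgroup. We write $X=G/K$ and $o=eK$. After dividing by the kernel of the action, we assume that $G$ acts faithfully. Left Haar measure is $dg$, its image on $X$ is $dx$, and $\Delta$ is the modular function. Except in §6, $X$ is connected. Then $G/G_0K$ is connected and totally disconnected, so $G=G_0K$.

When $G$ is a Lie group, German letters denote Lie algebras. For $Y\in\mathfrak g$ we put $R_Y\varphi(g)=\frac{d}{dt}\varphi(g\exp tY)|_{t=0}$, and we extend $R$ to the enveloping algebra $U(\mathfrak g)$. Functions on $X$ are identified with right $K$-invariant functions on $G$. An element of $U(\mathfrak g)$ fixed by $\mathrm{Ad}(K)$ then defines a $G$-invariant differential operator on $X$. For subspaces of $\mathfrak g$, "$K$-invariant" and "$G$-invariant" refer to the adjoint action.

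If $\mathfrak v$ is an abelian subalgebra and $q$ is a polynomial on $\mathfrak v^*$, then $q(-iR)$ is obtained by substituting $-iR_Y$ for the linear form $\eta\mapsto\eta(Y)$. This operator has real coefficients when $q$ is real and even.

## 3 Maximum Mean Discrepancy on a Homogeneous Space

**Definition 1.** *An invariant kernel is a continuous, real, positive definite function $k$ on $X\times X$ with $k(gx,gy)=k(x,y)$ for all $g\in G$. Its support is the support of $k(\cdot,o)$. It is local if it is nonzero and its support is compact.*

An invariant kernel is bounded, so its maximum mean discrepancy (MMD) is defined for all probability measures:

$$\gamma_k^2(P,Q)=\|\Pi[P]-\Pi[Q]\|^2=\iint k(x,y)\,d(P-Q)(x)\,d(P-Q)(y).$$

The kernel is *characteristic* if $\gamma_k(P,Q)=0$ implies $P=Q$. We address the following questions.

1. On which spaces $X$ is every local kernel characteristic?
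2. Where this fails, does it help to require a very small support?
3. What takes the place of a gap in the Fourier spectrum as the cause of failure?

## 4 A Formulation of MMD Without Fourier Transforms

The following representation is available on every homogeneous space.

**Lemma 2.** *For a nonzero real $f\in C_c(X)$, the function*

$$k_f(x,y)=\int_G f(g^{-1}x)f(g^{-1}y)\,dg \tag{1}$$

*is a local kernel, and*

$$\gamma_{k_f}^2(P,Q)=\int_G\Big(\int_X f(g^{-1}x)\,d(P-Q)(x)\Big)^2dg. \tag{2}$$

*If a real, nonconstant $F\in L^1(X)$ is orthogonal to all translates of $f$, then $k_f$ is not characteristic. The support of $k_f$ shrinks to $\{o\}$ as the support of $f$ does.*

*Proof.* The kernel is the Gram function of the continuous map $x\mapsto(g\mapsto f(g^{-1}x))\in L^2(G)$. It is invariant because $dg$ is left invariant, and Fubini's theorem gives (2). If $A\subset G$ is the preimage of $\operatorname{supp}f$, then the support of $k_f$ lies in $A^{-1}A\cdot o$. Since $K$ is compact, this gives the claims about supports.

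Given $F$, choose $g$ such that $F_1=F-F(g^{-1}\cdot)$ is nonzero. Then $F_1$ has integral zero and is orthogonal to all translates of $f$. Its normalized positive and negative parts are distinct probability densities for which (2) vanishes. □

Such pairs $(f,F)$ will come from differential equations.

**Definition 3.** *Let $G$ be a Lie group. A null pair on $X$ consists of a nonzero, real, invariant differential operator $D$ and a real, nonconstant $F\in L^1(X)\cap L^\infty(X)$ such that $\int F\,D\varphi\,dx=0$ for all $\varphi\in C_c^\infty(X)$.*

**Lemma 4.** *If $(D,F)$ is a null pair, then every neighborhood of $o$ supports a nonzero smooth function $f$ whose translates are all orthogonal to $F$.*

*Proof.* By invariance, $D$ is nonzero on every open set. Take $f=D\varphi\ne0$ with $\varphi$ supported near $o$. A translate of $f$ is $D$ applied to a translate of $\varphi$. □

**Example 5** (Location and scale)**.** Let $X=\{(m,s):s>0\}$, with the affine group acting by $(m,s)\mapsto(am+b,as)$, $a>0$. The operator $D=s\partial_s+2+s^2\partial_m^2$ is invariant. Let $p_s$ be the centered normal density of variance $1+s^2$, and put

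$$F(m,s)=s^2\,\partial_m^4p_s(m),\qquad d\mu=F(m,s)\,dm\,\frac{ds}{s}.$$

We have $\int|F|\,dm=Cs^2(1+s^2)^{-2}$, so $\mu$ is a finite measure of total mass zero. The heat equation gives $s\partial_sF=2F+s^2\partial_m^2F$. Hence $\int D\varphi\,d\mu=0$ for every test function $\varphi$. By (2), none of the kernels $k_{D\varphi}$ distinguishes the normalized positive and negative parts of $\mu$.

## 5 Characteristic Kernels & Main Theorems

A simply connected Riemannian symmetric space of nonpositive curvature is a product $\mathbb{R}^n\times M$, where $M$ is of noncompact type. Either factor may be a point. Its *transvection group* is $T=\mathbb{R}^n\times S$, where $S$ is the identity component of the isometry group of $M$.

**Definition 6.** *The pair $(G,K)$ is of Hadamard type if $X$ can be identified with such a space $\mathbb{R}^n\times M$ so that $G$ acts by isometries and every $G$-orbit in $X\times X$ is invariant under $T$.*

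The orbit condition is automatic when $G\supset T$. It can also hold when $G$ contains screw motions in place of some of the translations.

**Theorem 7.** *Let $X=G/K$ be connected and let $1\le p\le2$. The following are equivalent.*

*(i) Every local kernel on $X$ is characteristic.*

*(ii) For some neighborhood $U$ of $o$, every local kernel supported in $U$ is characteristic.*

*(iii) No nonzero $F\in L^p(X)$ is orthogonal to all translates of a nonzero $f\in C_c(X)$.*

*(iv) $(G,K)$ is of Hadamard type.*

*If $G$ is a Lie group, these are also equivalent to:*

*(v) No nonzero invariant differential operator annihilates a nonzero element of $L^p(X)$.*

The proof occupies §5.1–§5.6. We first record two consequences.

**Corollary 8.** *Let $X$ be a connected homogeneous Riemannian manifold and $G$ its isometry group. Every local kernel is characteristic if and only if $X$ is a simply connected symmetric space of nonpositive curvature. This happens if and only if no invariant differential operator of positive order has an eigenfunction in $L^2(X)$.*

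*Proof.* For such a symmetric space, $G\supset T$. Conversely, under (iv) the given distance is a $G$-invariant function on $X\times X$, so it is $T$-invariant. A $T$-invariant Riemannian metric on $\mathbb{R}^n\times M$ is the product of a flat metric and multiples of the standard metrics on the irreducible factors of $M$. The last assertion is (v) with $p=2$, since invariant operators of order zero are scalars. □

**Corollary 9.** *Every left-invariant local kernel on a connected group $G$ is characteristic if and only if $G\cong\mathbb{R}^n$.*

*Proof.* Take $K=\{e\}$. A map that preserves $x^{-1}y$ for all $x,y$ is a left translation. So (iv) gives $T\subset G$, and $T=G$ by transitivity. Since $T$ then acts freely, $M$ is a point. The converse is clear from (iv). □

### 5.1 Pairs of Hadamard type

*Proof that (iv) implies the other conditions.* Let $k\ne0$ be a continuous, possibly complex, $G$-invariant function on $X\times X$ with $k(\cdot,o)$ compactly supported. By (iv), it is $T$-invariant. By (A5), the operator $\mathcal K\mu=\int k(\cdot,y)\,d\mu(y)$ acts on $L^2(X)$ as multiplication by a nonzero entire function of the spectral variables. The real zeros of this function have Plancherel measure zero, so $\mathcal K$ is injective on $L^2(X)$.

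Now suppose that $\mathcal K\mu=0$, where $\mu$ is a finite measure or an element of $L^p(X)$. For $\theta\in C_c(T)$, the average $\theta*\mu$ of translates of $\mu$ is also annihilated by $\mathcal K$. It lies in $L^2(X)$ by Young's inequality, because $T$ is unimodular. So $\theta*\mu=0$ for every $\theta$, and $\mu=0$.

Taking $\mu=P-Q$ gives (i) and (ii). Taking for $k$ the function (1), with its first factor conjugated, gives (iii). If $DF=0$, then $F$ is orthogonal to all translates of $D^t\varphi$, where $D^t$ is the formal transpose. So (iii) implies (v). □

### 5.2 $K$ is not a maximal compact subgroup

**Proposition 10.** *(a) If $G$ is not a Lie group, then (i), (ii) and (iii) fail.*

*(b) If $G$ is a Lie group and $K$ is not a maximal compact subgroup, then $X$ has a null pair.*

*Proof.* (a) By (A1), $G$ has arbitrarily small nontrivial compact normal subgroups $C$. Since the action is faithful, $K'=CK$ is larger than $K$. Let $f$ be the pullback of a bump function on $G/K'$. Its support can be made arbitrarily small. Let $F\in C_c(X)$ be nonzero and have mean zero on each fiber of $X\to G/K'$. Then $F$ is orthogonal to all translates of $f$, and Lemma 2 applies.

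(b) Let $K'\supsetneq K$ be maximal compact. By (A2), $X$ is a bundle over a contractible base with fiber $K'/K$. So $K'/K$ is connected and has positive dimension. The Casimir element $\Omega$ of an invariant inner product on $\mathfrak k'$ acts on $K'/K$ as a Laplace–Beltrami operator. Take a real eigenfunction with eigenvalue $-\lambda\ne0$. It has integral zero, and Lemma 15 applies with $D=\Omega+\lambda$. □

In §5.3–§5.6 we make the following assumption.

*Assumption A-1. $G$ is a Lie group and $K$ is a maximal compact subgroup.*

Then $X$ is diffeomorphic to a Euclidean space, and

$$\text{every compact subgroup normalized by $K$ is contained in $K$.} \tag{3}$$

In particular, $G$ has no nontrivial compact normal subgroup.

### 5.3 Abelian normal subgroups

This is the main construction, and it generalizes Example 5. After a Fourier transform along the subgroup, the operator becomes a transport equation along a gradient flow. We choose its potential so that solutions are damped in both directions of time.

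**Proposition 11.** *Let $V$ be a closed normal subgroup of $G$ that is isomorphic to a vector space, and identify it with its Lie algebra $\mathfrak v$. Suppose that some $K$-invariant real polynomial on $\mathfrak v^*$ is not $G$-invariant. Then $X$ has a null pair.*

*Proof.* The action on $\mathfrak v^*$ is $(g\eta)(v)=\eta(\mathrm{Ad}(g^{-1})v)$, and $V$ acts trivially. Since $G=G_0K$, some homogeneous component of the given polynomial is not $G_0$-invariant. By connectedness, neither is its square $\rho$, which is even. Fix $K$-invariant inner products on $\mathfrak g$ and $\mathfrak v^*$, and put $m=\dim\mathfrak v$.

*Step 1: the flow.* Define $z:\mathfrak v^*\to\mathfrak g$ by

$$\langle z(\eta),Y\rangle=\frac{d}{dt}\rho(\exp(-tY)\eta)\Big|_{t=0}.$$

This is a nonzero, even, $K$-equivariant polynomial map. Put $W(\eta)=(1+|\eta|^2)^r$ and $y=z/W$. We take the integer $r$ so large that $y(\eta)$ and the vector field $y(\eta)\eta$ are bounded together with all their derivatives.

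Let $\gamma_t(\eta)\in G$ solve

$$\gamma_t^{-1}\dot\gamma_t=y(\eta_t),\qquad \eta_t=\gamma_t^{-1}\eta,\qquad\gamma_0=e.$$

Then $\dot\eta_t=-y(\eta_t)\eta_t$, and the solution exists for all time. It satisfies $\gamma_{t+s}(\eta)=\gamma_t(\eta)\gamma_s(\eta_t)$, and $\gamma_t(u^{-1}\eta)=u^{-1}\gamma_t(\eta)u$ for $u\in K$. Moreover,

$$\frac{d}{dt}\rho(\eta_t)=\frac{|z(\eta_t)|^2}{W(\eta_t)}\ge0. \tag{4}$$

Choose $\eta^0$ with $z(\eta^0)\ne0$ and put $c=\rho(\eta^0)$. By (4) and continuity, there are $\delta>0$ and a compact $K$-invariant neighborhood $O$ of $\eta^0$ such that

$$\rho(\eta_t)\ge c+\delta,\qquad\rho(\eta_{-t})\le c-\delta\qquad(\eta\in O,\ t\ge1). \tag{5}$$

*Step 2: the operator.* Let $\mathcal A$ be the space of smooth functions $a$ on $G\times\mathfrak v^*$ that have compact support modulo $V$ and satisfy

$$a(gv,\eta)=e^{i\eta(v)}a(g,\eta),\qquad v\in V.$$

Let $\mathcal A^K$ be the subspace on which also $a(gu,u^{-1}\eta)=a(g,\eta)$ for $u\in K$. Define

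$$Ia(g)=\int_{\mathfrak v^*}a(g,g^{-1}\xi)\,d\xi.$$

If $j(g)$ is the absolute determinant of $g$ on $\mathfrak v^*$, then

$$Ia(gv)=j(g)\int e^{i\eta(v)}a(g,\eta)\,d\eta. \tag{6}$$

So $I$ is injective. It maps $\mathcal A^K$ to functions on $X$.

For $Y\in\mathfrak g$, put $\tilde Ya(g,\eta)=\frac{d}{dt}a(g\exp tY,\exp(-tY)\eta)|_{t=0}$. Then $\tilde Y$ preserves $\mathcal A$, and $R_YI=I\tilde Y$. For $Y\in\mathfrak v$, the operator $\tilde Y$ is multiplication by $i\eta(Y)$. Hence $q(-iR)Ia=I(qa)$ for every polynomial $q$ on $\mathfrak v^*$.

For a parameter $\tau>0$, define a one-parameter group on $\mathcal A^K$ by

$$U_ta(g,\eta)=e^{\tau\Psi_t(\eta)}\,a(g\gamma_t(\eta),\eta_t),\qquad\Psi_t(\eta)=\int_0^t(\rho(\eta_s)-c)\,ds.$$

In an orthonormal basis $(Y_\alpha)$ of $\mathfrak g$, its generator is $Z=\sum_\alpha y_\alpha\tilde Y_\alpha+\tau(\rho-c)$. Put

$$D_1=\sum_\alpha z_\alpha(-iR)\,R_{Y_\alpha}+\tau\,\big(W\cdot(\rho-c)\big)(-iR).$$

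This operator is $K$-invariant because $z$ is equivariant. It is real because all the polynomials are even. By construction,

$$D_1IU_ta=I(WZU_ta)=W(-iR)\,\frac{d}{dt}IU_ta. \tag{7}$$

*Step 3: decay.* We claim that there is a constant $C$, independent of $\tau$ and $a$, such that

$$\|IU_ta\|_{L^1(G)}+\|IU_ta\|_\infty\le C_{a,\tau}\,e^{(C-\tau\delta)|t|} \tag{8}$$

for all $t\in\mathbb{R}$ and all $a\in\mathcal A^K$ supported in $G\times O$. Write $E_t$ for a quantity of the form $e^{C(1+|t|)}$. Here $C$ may change from line to line but never depends on $\tau$ or $a$.

On the support of $U_ta$ we have $\eta_t\in O$, and so $|\eta|\le C(1+|t|)$. Applying (5) to the starting point $\eta_t$ gives, for both signs of $t$,

$$\Psi_t(\eta)\le C-\delta|t|. \tag{9}$$

By Grönwall's inequality, the $\eta$-derivatives of $\eta_t$ of orders $1,\dots,m+2$ are bounded by $E_t$. The same then holds for $\Psi_t$ on the region $|\eta|\le C(1+|t|)$. The $\mathfrak g$-valued functions $\vartheta_l=\gamma_t^{-1}\partial_{\eta_l}\gamma_t$ vanish at $t=0$ and solve

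$$\dot\vartheta_l=\partial_{\eta_l}\big(y(\eta_t)\big)-[y(\eta_t),\vartheta_l].$$

Since $y$ is bounded, they and their derivatives up to order $m+1$ are also bounded by $E_t$.

Cover the region by at most $E_t$ balls of radius $1/E_t$, and take a subordinate partition of unity whose derivatives up to order $m+1$ are bounded by $E_t$. Let $\chi$ be one of its members, and let $h$ be the value of $\gamma_t$ at the center of the corresponding ball. With the radius small enough, the bounds on $\vartheta_l$ show that $\beta(\eta)=h^{-1}\gamma_t(\eta)$ stays in a fixed compact subset of $G$ on that ball. Its derivatives up to order $m+1$ are bounded by $E_t$. Since $y$ is bounded, the norm of $h$ on $\mathfrak v^*$ and the numbers $\Delta(h)^{\pm1}$ are also at most $E_t$.

Define $b\in\mathcal A$ by

$$b(g,\eta)=(\chi U_ta)(gh^{-1},h\eta)=\chi(h\eta)\,e^{\tau\Psi_t(h\eta)}\,a\big(g\beta(h\eta),\beta(h\eta)^{-1}\eta\big).$$

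It is supported in $QV\times O'$, for compact sets $Q$ and $O'$ that do not depend on $t$ or $\chi$. For $g\in Q$, (9) bounds its $\eta$-derivatives up to order $m+1$ by $C_{a,\tau}E_te^{-\tau\delta|t|}$. Integration by parts in (6) gives

$$|Ib(gv)|\le C_{a,\tau}E_te^{-\tau\delta|t|}(1+|v|)^{-m-1}\qquad(g\in Q,\ v\in V).$$

This bounds $Ib$ in $L^1$ and in $L^\infty$. Finally, $I(\chi U_ta)(g)=Ib(gh)$, and right translation by $h$ changes the $L^1$ norm by a factor of at most $E_t$. Summing over the partition proves (8).

*Step 4: the solution.* Fix $\tau>C/\delta$. We first choose $a$. For a nonnegative bump function $b_0$ at $(e,\eta^0)$, the function

$$a_1(g,\eta)=\int_K\int_V b_0(gvu,u^{-1}\eta)\,e^{-i\eta(v)}\,dv\,du$$

belongs to $\mathcal A^K$. If the bump is narrow, then $a_1$ is supported in $G\times O$. Also $a_1(e,\eta^0)\neq0$, because $V\cap K=\{e\}$ and so only small $v$ contribute.

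Let $a=\zeta(\rho)a_1$, where $\zeta\ge0$ is a bump function at $c$. Then

$$U_ta(e,\eta^0)=\zeta(\rho(\eta^0_t))\,U_ta_1(e,\eta^0).$$

By (4), this is supported in an arbitrarily short interval around $t=0$ when $\zeta$ is narrow. We may therefore assume that $\int U_ta(e,\eta^0)\,dt\neq0$.

Put $F=\int_{\mathbb{R}}IU_ta\,dt$. By (8), $F$ is continuous and lies in $L^1(X)\cap L^\infty(X)$. By (6) and (9), its restriction to $V$ is the Fourier transform of the continuous, integrable, nonzero function $\int U_ta(e,\cdot)\,dt$. Thus $F\ne0$. By (7) and (8),

$$D_1\int_{-L}^{L}IU_ta\,dt=W(-iR)\,(IU_La-IU_{-L}a)\longrightarrow0$$

in the sense of distributions as $L\to\infty$. Hence $D_1F=0$.

The operator $D_1$ is nonzero on $X$. Otherwise (7) and the injectivity of $I$ would give $U_ta=a$ for all $t$, contradicting (8). Since $X$ is noncompact, a nonzero integrable function on it is nonconstant. So $D_1^t$ and a nonzero real or imaginary part of $F$ form a null pair. □

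### 5.4 Two-step nilpotent subgroups

The next construction uses the ground states of the harmonic oscillator, as in the analysis of the Kohn Laplacian [2]. Two changes are needed in general: the bracket may be degenerate, and the ground state energy is only an algebraic function of the central frequency.

**Proposition 12.** *Let $\mathfrak b\subset\mathfrak g$ be a $K$-invariant, nonabelian, two-step nilpotent subalgebra with $\operatorname{tr}\mathrm{ad}_{\mathfrak g}Y=0$ for all $Y\in\mathfrak b$. Suppose that $Y\in\mathfrak b$ and $\exp Y\in K$ imply $Y=0$. Then $X$ has a null pair.*

*Proof.* The orbit of $o$ under the simply connected group $B$ of $\mathfrak b$ can be identified with $B$. Use a $K$-invariant inner product to write $\mathfrak b=\mathfrak w\oplus\mathfrak z$ with $\mathfrak z=[\mathfrak b,\mathfrak b]$, and use exponential coordinates $(x,z)$ on $B$.

For $\lambda\in\mathfrak z^*$, define a skew map on $\mathfrak w$ by $\langle J_\lambda x,x'\rangle=\lambda([x,x'])$. Let $2r>0$ be the maximal rank of $J_\lambda$. Write its characteristic polynomial as

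$$t^{\dim\mathfrak w-2r}\prod_{l=1}^r(t^2+\sigma_l^2),\qquad\sigma_l=\sigma_l(\lambda)\ge0.$$

Let $(e_a)$ be an orthonormal basis of $\mathfrak w$, and put $q_{ab}(\lambda)=\langle J_\lambda e_a,J_\lambda e_b\rangle$. The operator

$$L=\sum_{a,b}q_{ab}(-iR)\,R_{e_a}R_{e_b}$$

is real, symmetric and $K$-invariant. On functions of the form $e^{i\lambda(z)}\varphi(x)$, the field $R_{e_a}$ acts as $\partial_a+\frac i2\langle J_\lambda x,e_a\rangle$. In an orthonormal basis that puts $J_\lambda$ in block form, $L$ therefore acts as

$$\sum_{l=1}^r\sigma_l^2\Big(\partial_{2l-1}^2+\partial_{2l}^2-\tfrac14\sigma_l^2(x_{2l-1}^2+x_{2l}^2)+i\sigma_l(x_{2l-1}\partial_{2l}-x_{2l}\partial_{2l-1})\Big). \tag{10}$$

Let $P_\lambda$ be the orthogonal projection onto $\ker J_\lambda$, and put $A_\lambda=(J_\lambda^TJ_\lambda+P_\lambda)^{1/2}$. By (10), the function

$$\psi_\lambda(x,z)=e^{i\lambda(z)}e^{-\langle A_\lambda x,x\rangle/4}$$

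satisfies $L\psi_\lambda=-\big(\sum_l\sigma_l^3\big)\psi_\lambda$. Consider

$$\mathcal Q(t,\lambda)=\prod_{\varepsilon\in\{\pm1\}^r}\Big(t+\sum_l\varepsilon_l\sigma_l(\lambda)^3\Big).$$

Its coefficients are symmetric polynomials in $\sigma_1^2,\dots,\sigma_r^2$. They are therefore real, even, $K$-invariant polynomials in $\lambda$. So $D=\mathcal Q(L,-iR)$ is real, symmetric and $K$-invariant, and $D\psi_\lambda=0$. It is nonzero by (10), because $\mathcal Q$ is monic in $t$.

On the open set where $J_\lambda$ has rank $2r$, the matrix $A_\lambda$ is positive definite and smooth in $\lambda$. For a bump function $\chi\ge0$ in this set, $\int\chi(\lambda)\psi_\lambda\,d\lambda$ is a nonzero Schwartz function annihilated by $D$. Now apply Lemma 15. □

### 5.5 Semisimple subgroups

The last construction superposes integrable coefficients of Harish-Chandra's holomorphic discrete series [5].

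**Proposition 13.** *Let $\mathfrak s\subset\mathfrak g$ be a $K$-invariant semisimple subalgebra without compact ideals, and let $\mathfrak s=\mathfrak k_s\oplus\mathfrak p$ be a $K$-invariant Cartan decomposition. If $\mathfrak k_s\not\subset\mathfrak k$, then $X$ has a null pair.*

*Proof.* Discard the simple ideals $\mathfrak s_l$ with $\mathfrak s_l\cap\mathfrak k_s\subset\mathfrak k$. The sum of the others is nonzero and $K$-invariant, and we call it $\mathfrak s$ again. The subalgebra $[\mathfrak k_s,\mathfrak k_s]$ generates a compact subgroup, so it lies in $\mathfrak k$ by (3). By (A4), each remaining $\mathfrak s_l$ is therefore Hermitian, and the center of $\mathfrak s_l\cap\mathfrak k_s$ is spanned by a vector $c_l\notin\mathfrak k$. Let $\mathfrak c$ be the span of the $c_l$.

*The orbit.* Let $\tilde S$ be the simply connected group of $\mathfrak s$. Let $\tilde K=\tilde K'\times\exp\mathfrak c$ be its subgroup with Lie algebra $\mathfrak k_s$, and put $M=\tilde S/\tilde K=\prod_lM_l$.

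The stabilizer of $o$ in $\tilde S$ preserves the Cartan decomposition, so it lies in $\tilde K$. It thus equals $\tilde K'\times\exp\Gamma$, where $\Gamma=\{c\in\mathfrak c:\exp_Gc\in K\}$. The closed subgroup $\Gamma$ is cocompact in its linear span. So the image of this span under $\exp_G$ has compact closure, and that closure is normalized by $K$. By (3), $\Gamma$ is the subspace $\mathfrak c\cap\mathfrak k$.

The orbit $\mathcal O=\tilde S\cdot o$ is therefore a principal $\mathfrak c/\Gamma$-bundle over $M$. Since no $c_l$ lies in $\Gamma$, there is $\chi^0\in\Gamma^\perp\subset\mathfrak c^*$ with $\chi^0(c_l)\ne0$ for all $l$.

*The function.* Realize $M_l$ as a bounded domain in $\mathbb{C}^{n_l}$, as in (A4). Then $\exp tc_l$ acts as multiplication by $e^{i\kappa_lt}$ with $\kappa_l\ne0$. Passing to the conjugate domain if necessary, we arrange that $\kappa_l\chi^0(c_l)>0$.

Let $j_l(g)$ be the logarithm of the complex Jacobian determinant at $0$ of $g\in\tilde S$ acting on $M_l$, with $j_l(e)=0$. For $\chi\in\Gamma^\perp$, put

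$$\lambda_l(\chi)=\frac{\chi(c_l)}{n_l\kappa_l},\qquad\psi_\chi=\exp\sum_l\lambda_l(\chi)j_l.$$

The chain rule gives $\psi_\chi(gu\exp c)=e^{i\chi(c)}\psi_\chi(g)$ for $u\in\tilde K'$ and $c\in\mathfrak c$. Hence $\psi_\chi$ is a function on $\mathcal O$.

Let $\beta\ge0$ be a bump function on $\Gamma^\perp$ near a large multiple of $\chi^0$, so that every $\lambda_l\ge3$ on its support. Put $F=\int\beta(\chi)\psi_\chi\,d\chi$. Then $F(o)>0$.

On the fiber through $g$, the function $F$ is a translate of the Fourier transform of

$$\chi\mapsto\beta(\chi)\exp\sum_l\lambda_l(\chi)\operatorname{Re}j_l(g).$$

Each $\operatorname{Re}j_l$ is bounded above, by Cauchy's estimates. So each derivative of this function of $\chi$ is at most a constant times $\exp(2\sum_l\operatorname{Re}j_l(g))$. The integral of $|F|$ over the fiber obeys the same bound. That exponential is the density of Lebesgue measure with respect to the invariant measure of $M$. Since $M$ is a bounded domain, $F\in L^1(\mathcal O)$.

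*The operator.* Let $J$ be the complex structure of $\mathfrak p=T_0M$. The holomorphic vector field of $Y\in\mathfrak p$ is even, because the symmetry $w\mapsto-w$ carries $Y$ to $-Y$. Its derivative at $0$ therefore vanishes. By the chain rule, $R_Yj_l(g)$ is then complex linear in $Y$. Thus $(R_Y+iR_{JY})F=0$.

Take a basis $Y_a,JY_a$ of $\mathfrak p$ that is orthonormal for the Killing form. Applying $R_{Y_a}-iR_{JY_a}$ and summing over $a$ gives

$$(L+iR_C)F=0,\qquad L=\sum_a\big(R_{Y_a}^2+R_{JY_a}^2\big),\qquad C=\sum_a[Y_a,JY_a].$$

The vector $C$ is fixed by $\tilde K$, so it lies in $\mathfrak c$. Its $K$-orbit is finite, because $K$ permutes the lines $\mathbb{R}c_l$ isometrically. The operator $L$ is $K$-invariant and commutes with $R_c$ for $c\in\mathfrak c$. Hence

$$D=\prod_{C'\in\mathrm{Ad}(K)C}\big(L^2+R_{C'}^2\big)$$

is real and $K$-invariant, and $DF=0$. It is nonzero on $\mathcal O$, since its principal symbol is a power of that of $L$.

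Finally, $D$ is symmetric on $\mathcal O$. The fields $R_c$ generate measure-preserving translations of the fibers. The operator $L$ differs from the Casimir operator by a sum of squares of these fields. The Casimir operator is also a signed sum of squares of Killing fields, so it is symmetric. Now apply Lemma 15. □

### 5.6 The four constructions cover all cases

By Proposition 10 and Lemmas 2 and 4, the proof of Theorem 7 will be complete once we show the following: *under (A-1), if $X$ has no null pair, then $(G,K)$ is of Hadamard type.* Indeed, a null pair contradicts each of (i), (ii), (iii) and (v). The outline of the reduction resembles Vinberg's structure theory of commutative homogeneous spaces [17], but commutativity is not available here.

*Proof.* *Step 1: the nilradical is abelian.* Let $\mathfrak n$ be the nilradical. The closure of its analytic subgroup is connected, nilpotent and normal. Its unique maximal compact subgroup is normal in $G$, hence trivial. By (A3), every subalgebra of $\mathfrak n$ therefore exponentiates bijectively onto a closed subgroup that meets $K$ trivially.

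Let $\mathfrak v$ be a $G$-invariant abelian ideal, so that $\mathfrak v\subset\mathfrak n$. By Proposition 11,

$$\text{every $K$-invariant polynomial on $\mathfrak v^*$ is $G$-invariant.} \tag{11}$$

In particular, $G$ preserves an inner product on $\mathfrak v$. The elements of $\mathfrak n$ act on $\mathfrak v$ by maps that are both skew and nilpotent, so $[\mathfrak n,\mathfrak v]=0$.

Let $\mathfrak n=\mathfrak n^1\supset\dots\supset\mathfrak n^s\ne0$ be the nonzero terms of the lower central series. If $s\ge3$, then $\mathfrak n^{s-1}$ is a $G$-invariant abelian ideal that is not central in $\mathfrak n$. This has just been excluded. Proposition 12 excludes $s=2$. So $\mathfrak n$ is abelian, and from now on we write $\mathfrak v=\mathfrak n$.

*Step 2: the radical.* The radical $\mathfrak r$ satisfies $[\mathfrak g,\mathfrak r]\subset\mathfrak v$, so it acts on $\mathfrak v$ by commuting skew maps. Write $\mathfrak v=\mathfrak v_0\oplus\mathfrak v_1$, where $\mathfrak v_0$ is their common kernel and $\mathfrak v_1=[\mathfrak r,\mathfrak v]$. Choose $A_0\in\mathfrak r$ such that $\mathrm{ad}A_0$ is invertible on $\mathfrak v_1$.

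The quotient $\mathfrak r/\mathfrak v_1$ is nilpotent. So for $A\in A_0+\mathfrak v_1$, the generalized null space of $\mathrm{ad}A$ in $\mathfrak r$ is a subalgebra complementary to $\mathfrak v_1$. Conversely, a complementary subalgebra contains exactly one such $A$. Being nilpotent, it equals the generalized null space of $\mathrm{ad}A$.

The group $\exp\mathfrak v_1$ acts simply transitively on $A_0+\mathfrak v_1$, and hence on the complementary subalgebras. These form an affine space on which $K$ acts affinely. Averaging gives a $K$-invariant complementary subalgebra $\mathfrak h$. It satisfies

$$\mathfrak r=\mathfrak h\oplus\mathfrak v_1,\qquad[\mathfrak h,\mathfrak h]\subset\mathfrak h\cap\mathfrak v=\mathfrak v_0,$$

and it is its own normalizer in $\mathfrak r$.

We claim that $\mathfrak h$ is abelian. Otherwise, let $\mathfrak w$ be a $K$-invariant complement of the center of $\mathfrak h$, and put $\mathfrak b=\mathfrak w\oplus[\mathfrak h,\mathfrak h]$. This is a $K$-invariant, nonabelian, two-step nilpotent subalgebra. For $Y\in\mathfrak b$, the map $\mathrm{ad}Y$ sends $\mathfrak g$ into $\mathfrak v$ and is skew on $\mathfrak v$, so its trace is zero.

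If moreover $\exp Y\in K$, then $e^{\mathrm{ad}Y}$ is both unipotent and orthogonal on $\mathfrak h$. So $Y$ is central in $\mathfrak h$, which gives $Y\in[\mathfrak h,\mathfrak h]\subset\mathfrak v$ and thus $Y=0$. Proposition 12 now produces a null pair. This contradiction proves the claim.

*Step 3: the Levi factor.* By (A3), there is a $K$-invariant Levi subalgebra $\mathfrak s_c\oplus\mathfrak s$, where $\mathfrak s_c$ is compact and $\mathfrak s$ has no compact ideals. By (3), $\mathfrak s_c\subset\mathfrak k$.

The algebra $\mathfrak s$ has no nontrivial orthogonal representation, so it acts trivially on $\mathfrak v$. It also acts trivially on $\mathfrak r/\mathfrak v$. By complete reducibility, $[\mathfrak s,\mathfrak r]=0$, and $\mathfrak s$ is a direct factor of $\mathfrak g$.

By (A4), there is a $K$-invariant Cartan decomposition $\mathfrak s=\mathfrak k_s\oplus\mathfrak p$. Proposition 13 gives $\mathfrak k_s\subset\mathfrak k$. The projection of $\mathfrak k$ to $\mathfrak s$ preserves the decomposition, so it lies in $\mathfrak k_s$. Therefore

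$$\mathfrak k=\mathfrak k_s\oplus\mathfrak s_c\oplus\mathfrak t,\qquad\mathfrak t=\mathfrak k\cap\mathfrak r.$$

Since $\mathfrak t$ normalizes $\mathfrak h$, it lies in $\mathfrak h$.

*Step 4: the geometry.* Let $\mathfrak a$ be a $K$-invariant complement of $\mathfrak t\oplus\mathfrak v_0$ in $\mathfrak h$. Then $\mathfrak g=\mathfrak k\oplus\mathfrak a\oplus\mathfrak v\oplus\mathfrak p$.

Let $\tilde S\supset\tilde K$ be the simply connected group of $\mathfrak s$ and its analytic subgroup with Lie algebra $\mathfrak k_s$. Put $M=\tilde S/\tilde K$ and $B=(\mathfrak a\ltimes\mathfrak v)\times\tilde S$. The orbit $B\cdot o$ is open. It is also complete for an invariant Riemannian metric, so it is all of $X$. Since $X$ is simply connected, the stabilizer is connected and equals $\tilde K$. Hence

$$\mathfrak a\times\mathfrak v\times M\to X,\qquad(A,v,s\tilde K)\mapsto\exp(v)\exp(A)\,s\cdot o$$

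is a diffeomorphism. In these coordinates:

- $\mathfrak v$ acts by translations, and $\tilde S$ acts on $M$.
- $\exp A$ acts by $(A',v,x)\mapsto(A'+A,e^{\mathrm{ad}A}v,x)$.
- $K$ acts by $\mathrm{Ad}$ on $\mathfrak a\oplus\mathfrak v$ and by automorphisms on $M$.

So $G$ acts by isometries of $(\mathfrak a\oplus\mathfrak v)\times M$.

It remains to show that the translation by $A\in\mathfrak a$ preserves the $G$-orbit of each pair $(A_l,v_l,x_l)$, $l=1,2$. Put $w=v_1-v_2$. The invariant polynomials of a compact group separate its orbits. So (11) and the invariant inner product on $\mathfrak v$ give $G_0w\subset Kw$. By connectedness, $G_0w\subset K_0w$.

Let $K_1$ be the analytic subgroup with Lie algebra $\mathfrak s_c\oplus\mathfrak t$. Since $\mathfrak k_s$ acts trivially on $\mathfrak v$, there is $u\in K_1$ with $\mathrm{Ad}(u)e^{\mathrm{ad}A}w=w$. The group $K_1$ acts trivially on $M$. It also acts trivially on $\mathfrak a$, because $[\mathfrak k,\mathfrak a]\subset\mathfrak a\cap\mathfrak v=0$. Thus $u\exp A$, followed by a translation in $\mathfrak v$, carries the pair to $(A_l+A,v_l,x_l)$, $l=1,2$. So $(G,K)$ is of Hadamard type, and Theorem 7 is proved. □

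We can now answer the questions of §3. The equivalence of (i) and (iv) answers the first. Condition (ii) gives a negative answer to the second, and on manifolds the failing kernels can also be taken smooth. Condition (v) answers the third: the obstruction is an integrable solution of an invariant differential equation. Table 1 lists examples.

| Space | Group | All local kernels characteristic | Reference |
|---|---|---|---|
| $\mathbb{R}^d$ | translations | Yes | [14] |
| Hyperbolic spaces and their products with $\mathbb{R}^d$ | isometries | Yes | §5.1 |
| Covariance matrices $\Sigma$ | $GL_d(\mathbb{R})$ | Yes | §5.1 |
| Spheres, tori, $SO(3)$, $SE(3)$ | isometries or left translations | No | Proposition 10 |
| Normal laws $(m,\Sigma)$ | affine maps | No | Proposition 11 |
| Heisenberg group | left translations and rotations | No | Proposition 12 |
| Universal cover of $SL_2(\mathbb{R})$ | left translations | No | Proposition 13 |

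Table 1: The compact support rule on some homogeneous spaces. The answer depends on the group as well as on the manifold. The half-plane of Example 5 satisfies the rule under the full hyperbolic isometry group, but not under the affine group.

## 6 A Limitation: Disconnected Spaces

Without connectedness, Theorem 7 still gives a necessary condition.

**Corollary 14.** *Let $X=G/K$ be arbitrary, and suppose that every local kernel on $X$ is characteristic. Then the components of $X$ are open, and each is a symmetric space of Hadamard type under its stabilizer. If $K=\{e\}$, then $G$ is a Lie group without nontrivial compact subgroups, and $G_0\cong\mathbb{R}^n$.*

*Proof.* The pullback argument of Proposition 10(a) shows that $K$ lies in no larger compact subgroup. Choose a compact open subgroup of $G/G_0$ that contains the image of $K$, and let $G'$ be its preimage. By (A1) and the maximality of $K$, the quotient of $G'$ by a normal subgroup contained in $K$ is a Lie group with finitely many components. By (A2), $G'/K$ is connected. It is therefore an open component of $X$.

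A local kernel on $G'/K$ extends to a local kernel on $X$ that vanishes between distinct components. So Theorem 7 and Corollary 9 apply to $G'/K$. □

We do not determine which disconnected spaces satisfy the rule. For a nontrivial torsion-free discrete group, Lemma 2 shows that the rule implies the absence of zero divisors in the real group ring. A classification of the discrete case would therefore bear on Kaplansky's zero divisor problem.

## 7 Concluding Remarks

Earlier work established the compact support rule on $\mathbb{R}^d$ and, in essence, on symmetric spaces of noncompact type. We have shown that among connected homogeneous spaces it extends only to their products. On all other such spaces, compact support alone does not guarantee that an invariant kernel separates probability measures.

Theorem 7 concerns the class of all local kernels. It does not decide whether a particular kernel on one of the remaining spaces is characteristic. A usable criterion for individual kernels there, and a classification of the disconnected spaces, are left for future work.

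## Appendix A Basics of Lie Groups and Symmetric Spaces

We use the following classical results.

**(A1)** (Gleason–Yamabe; see [10].) If $G/G_0$ is compact, then every neighborhood of $e$ contains a compact normal subgroup $C$ such that $G/C$ is a Lie group.

**(A2)** ([8, Chapter XV].) In a Lie group with finitely many components, every compact subgroup lies in a maximal compact subgroup $K'$. The quotient by $K'$ is diffeomorphic to a Euclidean space.

**(A3)** ([8].) A connected nilpotent Lie group has a unique maximal compact subgroup. If this subgroup is trivial, then the exponential map is a diffeomorphism. The radical $\mathfrak r$ and nilradical $\mathfrak n$ of $\mathfrak g$ satisfy $[\mathfrak g,\mathfrak r]\subset\mathfrak n$. By a theorem of Mostow [11], a compact group of automorphisms of $\mathfrak g$ preserves some Levi subalgebra.

**(A4)** ([6, Chapters II, VI and VIII].) A connected Lie group with compact semisimple Lie algebra is compact.

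Let $\mathfrak s$ be semisimple without compact ideals. A compact group of automorphisms of $\mathfrak s$ preserves some Cartan decomposition $\mathfrak k_s\oplus\mathfrak p$. In the simply connected group $\tilde S$, the stabilizer of this decomposition is the analytic subgroup $\tilde K$ of $\mathfrak k_s$, and $\tilde K$ is simply connected.

If $\mathfrak s$ is simple and $\mathfrak k_s$ is not semisimple, then the center of $\mathfrak k_s$ is one-dimensional. In that case $\tilde S/\tilde K$ is a bounded circular domain on which $\tilde S$ acts holomorphically. The group $\tilde K$ acts linearly, and the center of $\mathfrak k_s$ generates the scalar rotations.

**(A5)** ([7, Chapter III], combined with the Euclidean Plancherel theorem.) Let $M$ have rank $q$ and boundary $\mathcal B$. The Fourier transform maps $L^2(\mathbb{R}^n\times M)$ isometrically into $L^2(\mathbb{R}^{n+q}\times\mathcal B)$, for a measure that is absolutely continuous in the $\mathbb{R}^{n+q}$ variable. An integral operator with a continuous, compactly supported, $T$-invariant kernel becomes multiplication by the spherical transform of that kernel. This transform extends to an entire function on $\mathbb{C}^{n+q}$.

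## Appendix B A Lemma Used in the Proofs

The following lemma transfers a solution from an orbit of a subgroup to the whole space. The orbit need not be closed.

**Lemma 15.** *Let $G$ be a Lie group, and let $\mathfrak b\subset\mathfrak g$ be a $K$-invariant subalgebra with $\operatorname{tr}\mathrm{ad}_{\mathfrak g}Y=0$ for all $Y\in\mathfrak b$. Let $B$ be its analytic subgroup, and give $\mathcal O=B\cdot o$ its homogeneous manifold structure and invariant measure. Let $D\in U(\mathfrak b)$ be real and $K$-invariant, and suppose that it acts on $\mathcal O$ as a nonzero symmetric operator. Suppose that $DF_0=0$ for a nonzero smooth $F_0\in L^1(\mathcal O)$. If $X$ is noncompact or $\int F_0=0$, then $D$ belongs to a null pair on $X$.*

*Proof.* We may take $F_0$ real. The element $D$ defines an invariant operator on $X$ with $(D\varphi)|_{\mathcal O}=D(\varphi|_{\mathcal O})$. This operator is nonzero because $\mathcal O\to X$ is an immersion. Let $\mu\ne0$ be the image on $X$ of the measure with density $F_0$.

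Give $\mathcal O$ an invariant Riemannian metric. Smooth the indicator of the ball of radius $L$ with a fixed, normalized, radial bump function of small radius. This gives compactly supported functions $\theta_L$ that equal $1$ on balls exhausting $\mathcal O$. By homogeneity, the left-invariant derivatives of their lifts to $B$ are bounded uniformly in $L$.

For $\varphi\in C_c^\infty(X)$, the lift of $\varphi$ also has bounded left-invariant derivatives. So $D(\theta_L\varphi)$ is uniformly bounded on $\mathcal O$ and converges pointwise to $D\varphi$. By dominated convergence and the symmetry of $D$,

$$\int_XD\varphi\,d\mu=\lim_{L\to\infty}\int_{\mathcal O}F_0\,D(\theta_L\varphi)=0.$$

The same identity holds for $\int_G\theta(g)\,g_*\mu\,dg$, where $\theta\in C_c^\infty(G)$ is real. This measure has an integrable density $F$, which is nonzero when $\theta$ is close enough to a point mass at $e$. The trace condition gives $\Delta=1$ on $B$, so $|F|\le C\|\theta\|_\infty\|\mu\|$. Finally, $F$ is nonconstant, because either $X$ has infinite volume or $\int F\,dx=0$. □
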